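# The width of the plateau for the agnostic approximation of monomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monomial consistent with a sample is easy to find. Nock and Nielsen showed that, once the best monomial makes errors, it can be hard even to improve appreciably on the default class. We ask how many errors this takes.

Consider $m$ uniformly weighted examples over $n$ variables, a fixed fraction $\mu\le 1/2$ of them positive, such that some monomial misclassifies at most $k$ of them. Let $(\log n)^{1+\epsilon}\le k\le 2^{(\log n)^{1-\epsilon}}$ and $m\ge k^2$. If $\log m$ exceeds a constant multiple of $\sqrt{\log n\log k}$, a polynomial time algorithm obtains almost all of the best monomial's advantage over the default class. If $\log m\le(\log n\log k)^{(1-\epsilon)/2}$, no such algorithm guarantees a fraction $(\log n/k)^{1-\epsilon}$ of it, unless 3SAT with $N$ clauses has randomized algorithms running in time $2^{N^{1-\Omega(1)}}$. A fraction $\Omega(\log n/k)$ is always achievable. Under the same assumption we determine, up to a power $1-o(1)$ in the exponent, how many errors a polynomial time algorithm must make as a function of $n$ and $k$.

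*Keywords:* Agnostic learning; Monomials; Inapproximability; Red-Blue Set Cover

## 1. Introduction

A *monomial* over $n$ Boolean variables is a conjunction of literals. It accepts the observations of $\{0,1\}^n$ that satisfy all its literals, and rejects the others. A *learning sample* is a set of $m$ distinct observations, each labelled positive or negative. All examples have weight $1/m$ in this paper. Three error rates are attached to a sample:

- $err_h$, the fraction of examples misclassified by a monomial $h$;
- $err_*$, the minimum of $err_h$ over all monomials;
- $\mu_*$, the error of the *default class*, which is the better of the two constant classifiers.

Following Nock and Nielsen [17], we say that $h$ achieves ratio $\rho$ if

$$\mu_*-err_h\ \ge\ (\mu_*-err_*)/\rho. \tag{1}$$

When $err_*=0$, ratio 1 is achievable in linear time [18]. In general, every ratio polynomial in $n$ is NP-hard to achieve, for every rational $\mu_*\in(0,1/2)$, and larger ratios are excluded under stronger assumptions [17]. Nock and Nielsen call this contrast a complexity plateau. In their hard samples, however, the best monomial is wrong on a constant fraction of the examples. Their result therefore leaves open how close to $err_*=0$ hardness begins. The natural parameter for this question is the *number* $k$ of errors of the best monomial.

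Feldman, Gopalan, Khot and Ponnuswami [10] proved that it is NP-hard to tell $err_*\le\epsilon$ from $err_*\ge 1/2-\epsilon$. They reached $\epsilon=2^{-(\log n)^{1-\delta}}$ with quasi-polynomial reductions. Minimizing the number of errors is essentially the Red-Blue Set Cover problem, for which Dinur and Safra [9] obtained a similar gap. In these reductions the gap is smaller than $k$. Reductions from parameterized Set Cover [6] give gaps larger than $k$, but never more than logarithmic in the sample size. For $k\ge\log n$, we know of no published result that excludes, under a worst-case assumption, an algorithm making $k^{O(1)}$ errors.

The closest lower bound is that of Manurangsi, Rubinstein and Schramm [15]. They exclude a $2^{o(k)}$-approximation for Densest $k$-Subhypergraph, under an average-case assumption on planted cliques. On the algorithmic side, the number of errors can be approximated within about $n^{1/3}$ [2,7]. Parameterized versions of the covering problem are studied in [11].

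We show that the problem is governed by

$$\Lambda=\min\left\{k,\ \sqrt{\log n\,\log k}\right\}, \tag{2}$$

where $\log$ is the base-2 logarithm. Our lower bounds assume that randomized algorithms for 3SAT need time $2^{N^{1-o(1)}}$. Fix $\epsilon>0$ and let $k\le 2^{(\log n)^{1-\epsilon}}$.

- **Number of errors.** For $k\ge(\log n)^\epsilon$ and $m\le n$, one can guarantee $2^{O(\Lambda)}$ errors in polynomial time, but not $2^{\Lambda^{1-\epsilon}}$.
- **Edge of the plateau.** Let $k\ge(\log n)^{1+\epsilon}$ and $m\ge k^2$, and let a fixed fraction $\mu\le1/2$ of the examples be positive. Ratio $1+o(1)$ is achievable when $m\ge 2^{C\Lambda}$, for an absolute constant $C$. Ratio $(k/\log n)^{1-\epsilon}$ is not achievable when $m\le 2^{\Lambda^{1-\epsilon}}$.
- **Height of the plateau.** In the same setting, ratio $3k/\log n$ is always achievable by a randomized algorithm.

For instance, $\log^2 n$ mislabelled examples can deprive an efficient algorithm of any constant advantage on samples of size $2^{(\log n)^{0.49}}$. They are harmless on samples of size $2^{(\log n)^{0.51}}$.

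The lower bounds start from a randomized graph product [3], whose vertices overlap as in birthday repetition [1,14]. First-moment analyses of such products appear in [6,15], where they exclude bicliques or small dense subgraphs. We have to count cliques inside vertex sets that are superpolynomially larger than the planted clique. The main new step extracts, from any such weighted set, a constant fraction of the weight on which cliques can be counted one vertex at a time.

Section 2 fixes the model. Section 3 gives the reductions, the algorithms and the resulting theorems, and Section 4 concludes. Routine estimates and the choice of parameters are in the Appendix.

## 2. Agnostic approximation with few errors

**Definition 1.** For $\mu\in(0,1/2]$, an *$(n,m,k,\mu)$-sample* has $m$ examples over $n$ variables, exactly $\mu m$ of them positive, and admits a monomial that misclassifies at most $k$ examples. The *gain* of a monomial $h$ is

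$$\mathrm{gain}(h)=\#\{\text{positives accepted by }h\}-\#\{\text{negatives accepted by }h\}.$$

On these samples $\mu_*=\mu$ and $\mathrm{gain}(h)=m(\mu-err_h)$. So (1) asks for a fraction $1/\rho$ of the largest gain, which lies between $\mu m-k$ and $\mu m$.

Algorithms are given $k$, and randomized algorithms must succeed with probability at least $2/3$. Polynomial time means polynomial in $n$ and $m$. In the lower bounds, $k$ and $m$ are integer functions of $n$, computable in time polynomial in $n$.

**Hypothesis 2 (SH).** For no $\delta>0$ does a randomized algorithm decide 3SAT on formulas with $N$ clauses in time $O(2^{N^{1-\delta}})$.

This is a randomized version of the hypothesis studied in [16]. It asks for less than the randomized Exponential Time Hypothesis.

## 3. Main result

The first reduction turns a formula into a multipartite graph. We then show that, for a formula far from satisfiable, even very large vertex sets contain cliques on few tuples of parts. The second reduction turns the graph into a sample, with one variable per clique.

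### 3.1. First reduction: From formulas to graphs

Let $\phi$ have $N$ clauses, each on three distinct variables. Fix a constant $\gamma\in(0,1)$, and call $\phi$ *far* if every assignment falsifies at least $\gamma N$ clauses. Put $c=\gamma/40$, and let $c_0$ be a sufficiently large constant depending only on $\gamma$.

The reduction takes positive integers $u,\lambda,d$ and sets

$$r=\lambda^8d,\qquad t=\lceil 4u/c\rceil,\qquad \sigma=\left\lceil \frac{66N}{\gamma d}\right\rceil,\qquad L=\lambda^u. \tag{3}$$

We require

$$\lambda\ge c_0,\qquad d\ge c_0u,\qquad c_0\,d^2\log r\le N. \tag{4}$$

For $c_0$ large enough, these conditions imply

$$t\le d,\qquad c_0\le\sigma\le N,\qquad (2/c)\,2^t\le L,\qquad d\ln r\le\gamma\sigma/300. \tag{5}$$

An *atom* is a clause together with one of the seven assignments to its variables that satisfy it. Two atoms *clash* if they give different values to some variable. The graph $G=(V,E)$ has $r$ parts, built as follows.

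- For each $i\in[r]$, draw a sequence $Q_i$ of $\sigma$ independent uniform clauses.
- A *random vertex of part $i$* consists of $2\sigma$ independent atoms. The first $\sigma$ have the clauses of $Q_i$ and uniform satisfying assignments. The last $\sigma$ are uniform among all atoms.
- Part $i$ consists of $r\,49^\sigma$ independent random vertices. Vertices that happen to carry the same atoms remain distinct.
- Two vertices of different parts are adjacent if no atom of one clashes with an atom of the other.

By (5),

$$L\le r^d\le e^\sigma\qquad\text{and}\qquad 49^\sigma\le|V|=r^2\,49^\sigma\le e^{4\sigma}. \tag{6}$$

**Lemma 3.**

(i) *If $\phi$ is satisfiable, then $G$ has an $r$-clique with probability at least $0.99$.*

(ii) *If $\phi$ is far, then with probability at least $0.999$ the sequences $Q_1,\dots,Q_r$ have the following property. Take any part $i$, and fix a possible vertex in each of $d$ other parts. A random vertex of part $i$ is adjacent to all $d$ of them with probability at most $49^{-\sigma}e^{-\gamma\sigma/2}$.*

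The proof is in Appendix A.1. The point of (ii) is that its bound is much smaller than $1/|V|$.

### 3.2. Amplification: Large sets cover few tuples

Throughout this subsection $\phi$ is far, and the $Q_i$ are fixed and satisfy Lemma 3(ii).

Write $i(a)$ for the part of a vertex $a$, and $\Gamma(a)$ for its neighbourhood. For $P\subseteq V$ and $J\subseteq[r]$, let $Z(P,J)$ count the cliques inside $P$ whose set of parts is exactly $J$. We say that $P$ *covers* $J$ if $Z(P,J)>0$.

Let $a\notin P$. A set $J\subseteq[r]\setminus\{i(a)\}$ with $u\le|J|<2u$ is *heavy* for $(a,P)$ if

$$Z(P\cap\Gamma(a),J)>L^{-3}Z(P,J). \tag{7}$$

Put $g=\lceil 2d/u\rceil$. The vertex $a$ is *exceptional* for $P$ if there are $g$ heavy sets, not necessarily distinct, whose union has at least $d$ elements.

The *filter* scans a sequence of distinct vertices. It keeps a vertex if and only if that vertex is not exceptional for the set of vertices kept so far. The filter is used only in the analysis.

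**Lemma 4.** *With probability at least $0.999$, for every $s\ge1$ and every sequence of $s$ distinct vertices, the filter keeps at least $cs$ vertices.*

**Proof.** Fix $P$ together with its atoms, and let $a$ be a fresh random vertex of some part $i$. Fix sets $J_1,\dots,J_g\subseteq[r]\setminus\{i\}$ with sizes in $[u,2u)$, whose union has at least $d$ elements. A heavy set is covered by $P$, so we may assume that $P$ covers each $J_j$.

Draw, independently for each $j$, a uniform clique $C_j\subseteq P$ on the parts $J_j$. These cliques meet at least $d$ parts. By Lemma 3(ii), $a$ is adjacent to all their vertices with probability at most $49^{-\sigma}e^{-\gamma\sigma/2}$. On the other hand, for any value of $a$ that makes every $J_j$ heavy, this event has probability more than $L^{-3g}$ over the cliques. Hence

$$\Pr_a[J_1,\dots,J_g\text{ are all heavy}]\le L^{3g}\,49^{-\sigma}e^{-\gamma\sigma/2}.$$

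There are at most $r^{2ug}$ choices of the $J_j$. Since $L\le r^u$ and $ug\le 3d$, we obtain from (5) and (6)

$$\Pr_a[a\text{ is exceptional for }P]\le r^{15d}\,49^{-\sigma}e^{-\gamma\sigma/2}\le \frac{e^{-\gamma\sigma/4}}{|V|}. \tag{8}$$

Now fix a sequence of $s$ distinct vertices, before their atoms are drawn. Fix also a pattern marking $j<cs$ of them as kept. Reveal the atoms in the order of the sequence. By (8), the filter follows the pattern with probability at most $(e^{-\gamma\sigma/4}/|V|)^{s-j}$.

There are at most $|V|^s$ sequences and $2^s$ patterns. So the probability of a failure at length $s$ is at most

$$2^s\,|V|^{cs}\,e^{-(1-c)\gamma\sigma s/4}\le\left(2e^{-\gamma\sigma/8}\right)^s.$$

The sum over $s\ge1$ is below $0.001$, because $\sigma\ge c_0$. $\square$

**Lemma 5.** *Let $P$ be the set kept by the filter on some sequence, and suppose $|P|\le L$. At most a fraction $2^tL^{-3}$ of the $t$-subsets of $[r]$ contain a set of size $2u$ covered by $P$.*

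**Proof.** For $a\in P$, let $P_a$ be the set of vertices kept before $a$. Build $I_a\subseteq[r]$ from the empty set by repeatedly adding a set that is heavy for $(a,P_a)$ and brings at least $u/2$ new elements. If $|I_a|$ reached $d$, it would do so within $g$ additions, and $a$ would be exceptional for $P_a$. So the process stops with $|I_a|<d$. At that point, every heavy set has more than $u/2$ elements in $I_a$.

Call a $t$-set $B$ *typical* if $|B\cap I_a|\le u/2$ for all $a\in P$. The fraction of $t$-sets that are not typical is at most

$$L\,2^t\,(d/r)^{u/2}=2^tL^{-3}.$$

Let $B$ be typical. Then no subset of $B$ is heavy for any pair $(a,P_a)$. Put

$$z_j=\max\{Z(P,J):J\subseteq B,\ |J|=j\},$$

so that $z_u\le L^u$. Take $u\le j<2u$ and $J\subseteq B$ of size $j+1$. Counting each clique by its last vertex gives

$$Z(P,J)=\sum_{a\in P:\ i(a)\in J}Z\big(P_a\cap\Gamma(a),\,J\setminus\{i(a)\}\big)\le L\cdot L^{-3}z_j.$$

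Therefore $z_{2u}\le L^uL^{-2u}<1$, and $P$ covers no subset of $B$ of size $2u$. $\square$

Call $G$ *sparse* if every set of at most $L$ vertices covers at most a fraction $L^{-2}$ of the $t$-subsets of $[r]$.

**Proposition 6.** *If $\phi$ is far, then $G$ is sparse with probability at least $0.99$.*

**Proof.** Assume the conclusions of Lemmas 3(ii) and 4. Let $|S|\le L$, and let $\mathcal B$ be the family of $t$-sets covered by $S$. For each $B\in\mathcal B$, choose a clique $C_B\subseteq S$ on the parts $B$. Give each vertex $a$ the weight $w(a)=|\{B\in\mathcal B:a\in C_B\}|$.

List $S$ as $a_1,\dots,a_s$ by non-increasing weight, and let $P$ be the set kept by the filter. Lemma 4 applies to every prefix of the list. With the convention $w(a_{s+1})=0$, summation by parts gives

$$\sum_{a\in P}w(a)=\sum_{j=1}^s\big(w(a_j)-w(a_{j+1})\big)\,|P\cap\{a_1,\dots,a_j\}|\ \ge\ c\sum_{a\in S}w(a)=ct\,|\mathcal B|.$$

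So $|C_B\cap P|$ has mean at least $ct$ over $\mathcal B$, and it never exceeds $t$. For at least a fraction $c/2$ of $\mathcal B$, it is therefore at least $ct/2\ge 2u$. Each such $B$ contains a set of size $2u$ covered by $P$. By Lemma 5 and (5),

$$|\mathcal B|\Big/\binom rt\le (2/c)\,2^tL^{-3}\le L^{-2}.\qquad\square$$

### 3.3. Second reduction: From graphs to samples

We create positive examples numbered $0,\dots,m^+-1$ and negative examples numbered $0,\dots,m^--1$, where $m^+\le m^-$ and $m=m^++m^-$. Each vertex $a$ receives a set $R_a$ of positive examples. Each negative example $j$ receives a $t$-set $B_j\subseteq[r]$. There are three kinds of variables.

- *Clique variables.* Each $t$-clique $C$ of $G$ has a variable $x_C$. It is 0 on the positives in $\bigcup_{a\in C}R_a$, and on the negatives $j$ for which $B_j$ is the set of parts of $C$. It is 1 elsewhere.
- *Tags.* The number $j$ of an example is written on $b=\lceil\log m^-\rceil$ variables. One more variable holds the parity of these bits on positives, and the opposite parity on negatives. Tags make all observations distinct.
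- *Padding.* Any further variables equal 1 on all examples.

Tags give almost no gain: every conjunction $\tau$ of tag literals satisfies

$$\mathrm{gain}(\tau)\le b+1\le\log m+2. \tag{9}$$

To see this, assume that $\tau$ is satisfiable. Pair positive $j$ with negative $j$ and ignore the unpaired negatives, which can only increase the gain. If $\tau$ does not use the parity variable, every pair contributes 0. Otherwise the total is, up to sign, the sum of the parity character over the numbers $j<m^+$ in some subcube. The interval $[0,m^+)$ is a disjoint union of at most $b+1$ subcubes, and the parity character sums to $0$ or $\pm1$ on any subcube. This proves (9).

If $G$ has an $r$-clique $K$, let $h_K$ be the conjunction of the $x_C$ over all $t$-subsets $C$ of $K$. It rejects every negative example, and the positives it rejects are those of $\bigcup_{a\in K}R_a$.

We use the construction in two ways. The first bounds the number of errors.

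**Lemma 7.** *Let $m^+=m^-$ be the least power of two that is at least $|V|$. Let the $R_a$ be distinct singletons, and let every $t$-set occur among the $B_j$. If $G$ has an $r$-clique, some monomial makes at most $r$ errors. If $G$ is sparse, every monomial makes more than $L$ errors.*

**Proof.** There are enough negatives, since $\binom rt\le r^d\le|V|$. The first claim is witnessed by $h_K$.

For the second, note that a tag literal, a negated clique variable or a negated padding variable rejects at least half of the positives. This is more than $L$ by (6). It remains to consider a conjunction of clique variables. Let $S$ be the union of its cliques. If $|S|>L$, it rejects more than $L$ positives. Otherwise sparsity shows that it accepts at least $\frac12\binom rt\ge\frac12\lambda^{8t}>L$ negatives. $\square$

The second version bounds the gain.

**Lemma 8.** *Let $\theta\in(0,1)$ and $D=\lceil 48\sigma\ln(e/\theta)/\theta\rceil$. Suppose that*

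$$m\le L\qquad\text{and}\qquad\theta m\ge\max\{rD,\ \log m+2\}.$$

*Let each $R_a$ consist of $D$ independent uniform draws from the positives, and let the $B_j$ be independent and uniform. If $G$ has an $r$-clique, some monomial makes at most $rD$ errors. If $G$ is sparse, then with probability at least $0.99$ every monomial has gain at most $2\theta m$.*

The proof is in Appendix A.2. The idea is that a monomial involving many vertices rejects almost all positives, while one involving few vertices rejects almost no negatives.

### 3.4. Matching algorithms

The first algorithm groups literals by short fingerprints, in the manner of Kleitman and Winston [13]. Restricting attention to the sets that contain a guessed element is also the basic step of [4,7]. The branch $\Lambda=k$ is elementary, and we claim no novelty for it.

**Lemma 9.** *Let $2\le k\le n$ and $m\ge2$. If some monomial $h_*$ makes at most $k$ errors, a deterministic polynomial time algorithm finds a monomial with at most $2^{O(\Lambda)}\log m$ errors.*

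**Proof.** Let $A_\ell$ be the set of positives rejected by the literal $\ell$. Discard the literals with $|A_\ell|>k$. Let $A_*$ be the set of positives rejected by $h_*$. Then $|A_*|\le k$, and every literal of $h_*$ has $A_\ell\subseteq A_*$, so none of them is discarded.

Suppose first that $\Lambda=\sqrt{\log n\log k}$. Put $s=\lceil\sqrt{\log n/\log k}\rceil$ and $\Delta=\lceil(2n)^{1/s}\rceil$. For a set $T$ of positives, let $\mathcal N_T$ be the set of remaining literals $\ell$ with $T\subseteq A_\ell$. Let $H_T$ be the set of positives rejected by more than $|\mathcal N_T|/\Delta$ of these literals. Double counting gives $|H_T|\le k\Delta$.

To compute the *fingerprint* of $\ell$, start from $T=\emptyset$. While $A_\ell\not\subseteq H_T$, add an element of $A_\ell\setminus H_T$ to $T$. Each step divides $|\mathcal N_T|$ by at least $\Delta$, and $\ell$ stays in $\mathcal N_T$. The final set therefore satisfies

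$$|T|\le s\qquad\text{and}\qquad T\subseteq A_\ell\subseteq H_T.$$

Group the literals by fingerprint. The conjunction of a group rejects at most $k\Delta=2^{O(\Lambda)}$ positives. The fingerprints of the literals of $h_*$ are subsets of $A_*$, so these literals lie in at most $F=(k+1)^s=2^{O(\Lambda)}$ groups.

If instead $\Lambda=k$, use $A_\ell$ itself as the fingerprint. Each group then rejects at most $k$ positives, and we may take $F=2^k$.

In both cases, some $F$ groups together reject all but at most $k$ negatives. Start from the empty monomial. While it accepts more than $k$ negatives, add the group that rejects the most of them. Each round multiplies the excess over $k$ by at most $1-1/F$, so there are at most $\lceil F\ln m\rceil$ rounds. The bound follows. $\square$

The second algorithm is the subsampling idea of Kearns and Li [12].

**Lemma 10.** *Let $k\ge2\ln n$, $m\ge k^2$ and $\mu\ln n\ge6$. On $(n,m,k,\mu)$-samples, ratio $3k/\log n$ is achievable in randomized polynomial time.*

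**Proof.** Keep each positive independently with probability $p=\ln n/k$. Let $h$ be the conjunction of all literals that are true on all kept examples.

With probability at least $(1-p)^k\ge n^{-2}$, an optimal monomial $h_*$ accepts all kept examples. Then $h$ contains every literal of $h_*$, so it accepts at most $k$ negatives. Conditioned on this event, the number of kept examples is binomial, and it is at least $\lfloor p(\mu m-k)\rfloor$ with probability at least $1/2$. In that case

$$\mathrm{gain}(h)\ge p\mu m-3k\ge p\mu m/2,$$

because $p\mu m\ge\mu k\ln n\ge 6k$. The best of $O(n^2)$ trials thus has ratio at most $2/p\le3k/\log n$ with probability at least $2/3$. $\square$

### 3.5. Consequences

Combining the reductions and the algorithms gives our two theorems. Both are proved in Appendix A.3.

**Theorem 11 (Number of errors).** *Fix $\epsilon\in(0,1/2)$ and let $(\log n)^\epsilon\le k\le2^{(\log n)^{1-\epsilon}}$. Consider samples with at most $n$ examples on which some monomial makes at most $k$ errors.*

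(i) *A deterministic polynomial time algorithm finds a monomial with $2^{O(\Lambda)}$ errors.*

(ii) *Under SH, no randomized polynomial time algorithm guarantees a monomial with at most $2^{\Lambda^{1-\epsilon}}$ errors.*

**Theorem 12 (The plateau).** *There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1/2)$ and a rational $\mu\in(0,1/2]$. Let $(\log n)^{1+\epsilon}\le k\le2^{(\log n)^{1-\epsilon}}$ and $m\ge k^2$, with $\mu m$ an integer. On $(n,m,k,\mu)$-samples, as $n\to\infty$:*

(i) *if $m\ge2^{C\Lambda}$, ratio $1+o(1)$ is achievable in deterministic polynomial time;*

(ii) *ratio $3k/\log n$ is achievable in randomized polynomial time;*

(iii) *if $m\le2^{\Lambda^{1-\epsilon}}$ and SH holds, ratio $(k/\log n)^{1-\epsilon}$ is not achievable in randomized polynomial time.*

In the range of Theorem 12, $\Lambda=\sqrt{\log n\log k}$. For $k=2^{(\log n)^a}$ with $0<a<1$, the best ratio thus drops from $k^{1-o(1)}$ to $1+o(1)$ at $\log m=(\log n)^{(1+a)/2\pm o(1)}$.

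Our hard samples have many more variables than examples, and this is unavoidable. If $n\le m^a$ for a constant $a\ge1$, pad the sample to $m^a$ variables. Lemma 9 then gives ratio $1+o(1)$ for all $k$ up to $m^{\Omega(1/a)}$. So the hardness of [17] cannot be extended to $k=m^{o(1)}$ while keeping $n$ polynomial in $m$.

Theorem 11 also holds for Red-Blue Set Cover [5] with $n$ sets, at most $n$ elements and optimum at most $k$. In that problem one must cover all blue elements while touching few red ones. Take the positives as red elements, the negatives as blue elements, and the examples rejected by each clique variable as a set. Since $h_K$ rejects every negative, Lemma 7 gives the lower bound. For the upper bound, run the greedy phase of Lemma 9 until every blue element is covered.

## 4. Conclusion

The easy side of the plateau described by Nock and Nielsen extends well beyond $err_*=0$. Under SH, and in the range of Theorem 12, it ends where $\log k\cdot\log n=(\log m)^{2\pm o(1)}$. Beyond that point, fitting a monomial to a random subset of the positives is essentially the best that an efficient algorithm can do.

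The price of locating the edge is an assumption stronger than those of [17], and our theorems concern polynomial time only. We do not know whether the same exponent follows from a weaker assumption. We also do not know whether $\Lambda^{1-\epsilon}$ can be replaced by $\Omega(\Lambda)$.

## Appendix A.

### A.1. Proof of Lemma 3

(i) Fix a satisfying assignment. Each atom of a random vertex agrees with it independently with probability $1/7$, so the whole vertex does with probability $49^{-\sigma}$. The probability that some part has no such vertex is at most $re^{-r}\le0.01$. One such vertex from each part gives an $r$-clique.

(ii) Put $\delta=\gamma/22$, so that $\delta d\sigma\ge3N$. Fix $i$ and a set $I$ of $d$ other parts. Let $W$ be the set of clauses occurring in the $Q_j$ with $j\in I$.

The probability that $W$ misses more than $\delta N$ clauses is at most

$$2^N(1-\delta)^{d\sigma}\le e^{-2N}\le e^{-\delta\sigma/3}.$$

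If $W$ misses at most $\delta N$ clauses, Chernoff's bound shows that more than $2\delta\sigma$ entries of $Q_i$ lie outside $W$ with probability at most $e^{-\delta\sigma/3}$. There are at most $r^{d+1}\le e^{\gamma\sigma/150}$ pairs $(i,I)$. So, except with probability $2e^{-\gamma\sigma/120}\le0.001$, neither bad event occurs for any pair.

Assume this, and fix one vertex in each part of $I$. Define an assignment $x$ as follows. A variable that occurs in an atom of these vertices takes its value from one such atom. The other variables are set arbitrarily.

Consider an atom whose clause lies in $W$. If it clashes with none of the fixed atoms, it must be the restriction of $x$ to that clause, and in particular $x$ satisfies the clause. Hence at least $(1-2\delta)\sigma$ of the first $\sigma$ atoms of a random vertex of part $i$ each avoid a clash with probability at most $1/7$. Since $\phi$ is far, each of its last $\sigma$ atoms avoids a clash with probability at most $(1-\gamma)/7+\delta$.

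By independence, the probability of adjacency to all $d$ vertices is at most

$$49^{-\sigma}\left(49^\delta(1-\gamma+7\delta)\right)^\sigma\le49^{-\sigma}e^{(11\delta-\gamma)\sigma}=49^{-\sigma}e^{-\gamma\sigma/2}.\qquad\square$$

### A.2. Proof of Lemma 8

The first claim is witnessed by $h_K$. Suppose that $G$ is sparse, and put $s=\lfloor\theta m/(8\sigma)\rfloor$ and $q=\lceil\theta m\rceil$. Since $\theta m\ge D\ge48\sigma$, we have

$$\theta m/(16\sigma)\le s\le L\le|V|\qquad\text{and}\qquad q\le2\theta m.$$

By (6), there are at most $e^{\theta m/2}$ sets of $s$ vertices. We claim that, with probability at least $0.99$, every such set $S$ has two properties:

(a) $S$ covers $B_j$ for fewer than $\theta m$ negatives $j$;

(b) fewer than $\theta m$ positives lie outside $\bigcup_{a\in S}R_a$.

By sparsity and $m\le L$, property (a) fails for some $S$ with probability at most

$$e^{\theta m/2}(m/L^2)^q\le e^{-\theta m/2}.$$

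For (b), a fixed set of $q$ positives is missed by all $sD$ draws with probability at most $e^{-\theta sD}\le(e/\theta)^{-3\theta m}$. There are at most $(e/\theta)^{2\theta m}$ such sets. So (b) also fails with probability at most $e^{-\theta m/2}$. The claim follows, since $\theta m\ge c_0$.

Now let $h$ be any monomial. If $h$ negates a padding variable, its gain is 0. If it negates a clique variable, it accepts at most $tD\le\theta m$ positives. Otherwise $h$ acts on the sample as the conjunction of a tag monomial $\tau$ and some clique variables. Let $S$ be the union of their cliques.

If $|S|\ge s$, property (b), applied to a subset of $S$, shows that $h$ accepts fewer than $\theta m$ positives. If $|S|<s$, property (a), applied to a superset of $S$, shows that the clique variables reject fewer than $\theta m$ negatives. In that case (9) gives

$$\mathrm{gain}(h)\le\mathrm{gain}(\tau)+\theta m\le2\theta m.\qquad\square$$

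### A.3. Background and proofs of Theorems 11 and 12

**Upper bounds.** Theorem 11(i) follows from Lemma 9, since $\log m\le\log n\le2^\Lambda$ for large $n$. For Theorem 12(i), choose $C$ so that Lemma 9 gives at most $2^{C\Lambda/2}\log m$ errors. This is at most $\sqrt m\log m=o(m)$, so the gain is $(1-o(1))\mu m$. Theorem 12(ii) is Lemma 10.

**The source of hardness.** We use Dinur's quasi-linear PCP theorem [8] in its standard form for 3SAT. There are a constant $\gamma>0$ and a polynomial time map with the following properties. It sends a 3CNF formula with $N_0$ clauses to a formula $\phi$ with $N\le N_0(\log N_0)^{O(1)}$ clauses, each on three distinct variables. If the input is satisfiable, so is $\phi$. Otherwise $\phi$ is far. By repeating all clauses we may assume $N\ge N_0$. All estimates below are for large $N$.

**Parameters.** Put

$$\eta=\epsilon^2/100,\qquad \nu=\lceil N^{1-\eta}\rceil,\qquad n=2^\nu,\qquad k=k(n),$$

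and choose

$$\lambda=\lceil k^\eta\rceil,\qquad d=\left\lfloor\min\left\{k^{1-9\eta},\sqrt{\nu/\log k}\right\}\right\rfloor,\qquad u=\lfloor dN^{-2\eta}\rfloor.$$

In both theorems $\nu^\epsilon\le k\le2^{\nu^{1-\epsilon}}$, so $d\ge\lfloor\nu^{\epsilon/2}\rfloor$. Also $N^{2\eta}\le\nu^{3\eta}$. Hence $u$, $\lambda$ and $d/u$ all tend to infinity. Moreover $r=\lambda^8d\le k$, so $d^2\log r\le\nu=o(N)$. Conditions (4) therefore hold.

Next, $\sigma t=O(Nu/d)=O(N^{1-2\eta})=o(\nu)$. So there are at most $e^{4\sigma t}=n^{o(1)}$ clique variables. The samples of Lemmas 7 and 8 have at most $4|V|=n^{o(1)}$ examples. They can be built in time polynomial in $n$ and padded to exactly $n$ variables.

Finally, $d\log k=\Omega(\Lambda^{1-9\eta})$ and $\Lambda\ge\nu^\epsilon$. Thus

$$\log L=u\log\lambda=\Omega\left(\nu^{-3\eta}\Lambda^{1-9\eta}\right)=\Omega\left(\Lambda^{1-12\eta/\epsilon}\right),$$

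and so

$$L\ge2^{\Lambda^{1-\epsilon}}. \tag{10}$$

**Proof of Theorem 11(ii).** Suppose that such an algorithm exists. Build the sample of Lemma 7 and run the algorithm up to its time bound. Accept if it returns a monomial with at most $L$ errors.

If $\phi$ is satisfiable, then with probability at least $0.99$ some monomial makes at most $r\le k$ errors. By (10), we accept with probability at least $0.66$. If $\phi$ is far, Proposition 6 and Lemma 7 show that we accept with probability at most $0.01$. A constant number of repetitions decides the original formula in time

$$n^{O(1)}=2^{O(N^{1-\eta})}\le2^{N_0^{1-\eta/2}},$$

contradicting SH. $\square$

**Proof of Theorem 12(iii).** Put $y=k/\nu$ and $\theta=y^{-1+\epsilon/2}$. Since $k\ge\nu^{1+\epsilon}$, we have $\nu\le y^{1/\epsilon}$ and $k\le y^{2/\epsilon}$. Using $d\sigma=O(N)$ and $N\le\nu^{1+2\eta}$, we get

$$rD=O\left(k^{8\eta}\,\nu^{1+2\eta}\,\theta^{-1}\log y\right)=O\left(k\,y^{18\eta/\epsilon-\epsilon/2}\log y\right)=o(k).$$

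Take $m=m(n)$ and $m^+=\mu m$. By (10), $m\le L$. Since $m\ge k^2$,

$$\theta m\ge m/k\ge\sqrt m\ge\max\{k,\ \log m+2\}.$$

So Lemma 8 applies. Run the supposed algorithm on its sample, up to its time bound, and accept if it returns a monomial with gain above $2\theta m$.

If $\phi$ is satisfiable, then with probability at least $0.99$ we have built an $(n,m,k,\mu)$-sample. Its largest gain is at least $\mu m-k\ge\mu m/2$. A monomial achieving ratio $y^{1-\epsilon}$ then has gain at least

$$\tfrac12\,\mu m\,y^{-1+\epsilon}>2\theta m,$$

so we accept with probability at least $0.66$. If $\phi$ is far, Proposition 6 and Lemma 8 show that we accept with probability at most $0.02$. As above, this contradicts SH. $\square$
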